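# On the Complexity of Anchored Abductive Explanations for Random Forests: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Audemard, Lagniez, Marquis and Szczepanski showed that deciding whether an instance has an abductive explanation covering at least $k$ reference instances of its class, and none of the other class, is $\Sigma_2^p$-complete when $k$ is part of the input. Their result holds for Boolean formulae and circuits, and also for random forests. We give a short proof by a single reduction from $\exists\forall$ formulae in DNF. The forest has one tree per term and one tree per existential or padding variable, and the reduction is checked by counting votes. It also shows that hardness persists with a trivial domain theory, trees of depth at most three, and reference instances that are all positive and correctly classified.

## 1 Introduction

Formal approaches to explainable AI look for explanations that come with a guarantee. An *abductive explanation* [Ignatiev *et al.*, 2019] is a set of characteristics of an instance that is enough to force the prediction made for it. Such an explanation may still be unrelated to any case its recipient knows. For this reason, [Audemard *et al.*, 2024] introduced *$k$-anchored* abductive explanations, which must also apply to at least $k$ reference instances of the predicted class and to none of the opposite class. The main theorem of that paper (its Proposition 1) states that the existence of such an explanation is a $\Sigma_2^p$-complete problem, even for random forests.

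The substance of the theorem is the lower bound. One can obtain it from the hardness of finding minimum-size explanations, but this moves the work into the reductions behind that result (see Section 5).

The contribution of this paper is a direct proof of the whole theorem, starting from the canonical $\Sigma_2^p$-complete problem. We build a forest of $2h+1$ trees, and reference instances that limit an explanation to $h$ variables, each worth one vote. The one vote still needed for a majority must then be supplied by the given DNF formula, whatever the values of its universal variables. The terms of the formula are used unchanged, and no gadget is needed to make the explanation encode a consistent assignment.

## 2 Preliminaries

Let $X$ be a finite set of Boolean variables. A *domain theory* $\Sigma$ is a propositional formula or a Boolean circuit over $X$, and an *instance* is an assignment of $X$ that satisfies $\Sigma$. A *term* is a set of literals, read as their conjunction. We write $t_{\boldsymbol{x}}$ for the set of literals true in the instance $\boldsymbol{x}$. A term $t$ *covers* $\boldsymbol{x}$ when $t \subseteq t_{\boldsymbol{x}}$.

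A *binary classifier* $f$ maps instances to $\{0,1\}$. It may be given as a formula, a circuit, or a *random forest*. A random forest is a list of decision trees over $X$ with leaves in $\{0,1\}$, and it returns $1$ exactly when more than half of its trees do. A consistent term with $d$ literals is computed by a tree of depth $d$: test the literals in turn, return $0$ at the first false one, and return $1$ if none is false.

The *reference instances*, or *anchors*, form a set $R_C$ of instances, partitioned into positive ones $R_C^+$ and negative ones $R_C^-$. Their labels need not agree with $f$.

**Definition 1** ([Audemard *et al.*, 2024]). *An* abductive explanation *for $\boldsymbol{x}$ given $f$ and $\Sigma$ is a term $t \subseteq t_{\boldsymbol{x}}$ such that $f$ takes the value $f(\boldsymbol{x})$ on every instance covered by $t$. When $f(\boldsymbol{x})=1$, it is* $k$-anchored *if it covers at least $k$ elements of $R_C^+$ and no element of $R_C^-$. When $f(\boldsymbol{x})=0$, the two sets exchange their roles.*

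We use two classical facts.

**Fact 1** ([Stockmeyer, 1976; Wrathall, 1976]). *Let $Y$ and $Z$ be disjoint sets of variables, and let $\varphi = \tau_1 \vee \dots \vee \tau_r$, where each $\tau_j$ is a consistent term with at most three literals over $Y \cup Z$. Deciding whether $\exists Y \forall Z\, \varphi$ is true is $\Sigma_2^p$-complete.*

We may assume that $r \geq 1$ and, by adding unused variables, that $|Y| \geq 2$.

**Fact 2** (see [Wegener, 1987]). *A propositional formula for the majority of $N$ bits can be built in time polynomial in $N$.*

Such a formula is obtained by unfolding a logarithmic-depth counting circuit. Fact 2 serves only to rewrite our forest as a formula, and the result for forests does not depend on it.

## 3 Anchored Abductive Explanations

The first part of the next statement is the theorem of [Audemard *et al.*, 2024]. The second part lists the restrictions that our reduction satisfies.

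**Proposition 1.** *Given a domain theory $\Sigma$, a binary classifier $f$, an instance $\boldsymbol{x}$, a set $R_C$ of reference instances and an integer $k>0$, deciding whether $\boldsymbol{x}$ has a $k$-anchored abductive explanation given $f$ and $\Sigma$ is $\Sigma_2^p$-complete. This holds whether $f$ is represented by a propositional formula, a Boolean circuit, or a random forest.*

*In all three cases, the problem remains $\Sigma_2^p$-hard when $\Sigma=\top$, $R_C^-=\emptyset$, and $f$ equals $1$ on $\boldsymbol{x}$ and on all of $R_C^+$. For random forests, one may also require every tree to have depth at most three.*

As in the original statement, $k$ belongs to the input.

## 4 Proving the Result

**Membership.** Guess $t \subseteq t_{\boldsymbol{x}}$ and check the conditions on $R_C$ in polynomial time. Then ask an NP oracle whether some assignment $\boldsymbol{x}'$ satisfies $t$, $\Sigma$ and $f(\boldsymbol{x}') \neq f(\boldsymbol{x})$, and accept if there is none. So the problem is in $\Sigma_2^p$.

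**The reduction.** Let $\exists Y \forall Z\, \varphi$ be as in Fact 1, and put
$$m = |Y|, \qquad h = m+r-1 \;\geq\; m .$$
Take a set $D$ of $h$ fresh variables. Let $V = Y \cup D$, so that $|V| = h+m$. Let $X = V \cup Z$ and $\Sigma = \top$.

We identify an assignment with the set of variables it makes true. The instance to be explained is $\boldsymbol{x} = X$, in which all variables are true. A term $t \subseteq t_{\boldsymbol{x}}$ is then a set of variables, and it covers an instance $U$ exactly when $t \subseteq U$.

The forest $f$ has one tree computing $v$ for each $v \in V$, and one tree computing $\tau_j$ for each $j$. This makes $h+m+r = 2h+1$ trees, each of depth at most three. Writing $q(U)$ for the number of terms $\tau_j$ satisfied by $U$, we have
$$f(U)=1 \iff |U \cap V| + q(U) > h. \tag{1}$$

Finally, let
$$R_C^+ = \{\, V \setminus \{v\} : v \in V \,\}, \qquad R_C^- = \emptyset, \qquad k = m .$$
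The construction takes polynomial time. Both $\boldsymbol{x}$ and the anchors contain at least $h+m-1 > h$ variables of $V$, so $f$ equals $1$ on all of them.

**Correctness.** A set $t \subseteq X$ covers $h+m-|t|$ anchors if $t \subseteq V$, and none otherwise. Hence $t$ is an $m$-anchored abductive explanation for $\boldsymbol{x}$ if and only if
$$t \subseteq V, \qquad |t| \leq h, \qquad f(U)=1 \text{ whenever } t \subseteq U \subseteq X. \tag{2}$$
We show that such a $t$ exists if and only if $\exists Y \forall Z\, \varphi$ is true.

Suppose that $t$ satisfies (2), and let $B \subseteq Z$. The instance $U = t \cup B$ has $f(U)=1$ and $|U \cap V| = |t| \leq h$, so $q(U) \geq 1$ by (1). Thus $(t \cap Y) \cup B$ satisfies $\varphi$. Since $B$ is arbitrary, $t \cap Y$ witnesses $\exists Y \forall Z\, \varphi$.

Conversely, suppose that $A \subseteq Y$ witnesses $\exists Y \forall Z\, \varphi$. Since $|A| \leq h = |D|$, we can add variables of $D$ to $A$ to get a set $t \subseteq V$ of size exactly $h$. Let $t \subseteq U \subseteq X$. If $U \cap V \neq t$, then $|U \cap V| > h$. If $U \cap V = t$, then $|U \cap V| = h$ and $U \cap Y = A$, so $q(U) \geq 1$. In both cases $f(U)=1$ by (1), and $t$ satisfies (2).

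This proves hardness for random forests. Substituting the variables of $V$ and the terms $\tau_j$ into the majority formula of Fact 2 gives, in polynomial time, a formula equivalent to $f$. A formula is also a circuit, so the other two cases follow. ∎

**Example 1.** *Let $Y=\{y_1,y_2\}$, $Z=\{z\}$ and $\varphi = (y_1 \wedge z) \vee (\overline{y_2} \wedge \overline{z})$. Then $k=2$, $h=3$, and $f$ is the majority of the seven trees*
$$y_1,\quad y_2,\quad d_1,\quad d_2,\quad d_3,\quad y_1 \wedge z,\quad \overline{y_2} \wedge \overline{z}.$$

- *The witness $A=\{y_1\}$ gives $t=\{y_1,d_1,d_2\}$, which covers the anchors $V\setminus\{y_2\}$ and $V \setminus\{d_3\}$ and secures three votes. If $y_2$ is true, it supplies a fourth vote. If $y_2$ is false, one of the last two trees does. So $t$ is a $2$-anchored abductive explanation.*
- *The set $A=\emptyset$ is not a witness. The corresponding term $\{d_1,d_2,d_3\}$ also covers two anchors, but it is not an abductive explanation: it covers $\{d_1,d_2,d_3,z\}$, which gets only three votes.*

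## 5 Other Related Work

The proof in [Audemard *et al.*, 2024] is deferred to supplementary material that we were unable to consult. Our comparison is therefore with the other arguments from which the lower bound can be derived.

If the anchors are the instances at Hamming distance one from $\boldsymbol{x}$, covering many anchors is the same as having few literals. The lower bound thus follows from the hardness of minimum-size explanations, and we do not claim this observation as new. For random forests, that hardness result is stated in [Audemard *et al.*, 2022], through a chain of reductions starting from a theorem of [Liberatore, 2005] on irredundant subsets of CNF formulae. [Bassan *et al.*, 2025] report a gap in that argument and give another reduction, from the Shortest Implicant Core problem of [Umans, 2001]. That problem had been used for neural networks in [Barceló *et al.*, 2020]. More recently, [Li, 2026, Lemma S4] reduces $\exists\forall$ formulae in DNF directly to a minimum-size implicant problem. That reduction uses selectable variables for the truth values of the existential variables, together with a mode variable and address variables.

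Our proof passes through no intermediate problem, for three reasons:

- Every subset of $V$ encodes an assignment of $Y$, so there is no consistency condition to enforce.
- The anchors themselves keep the universal variables out of the explanation.
- The majority vote does the counting, so we need not build a DNF formula that enforces these conditions and then simulate it by a forest.

Two ingredients are borrowed. Representing each term of a DNF formula by its own tree is the device of [Izza and Marques-Silva, 2021; Audemard *et al.*, 2022]. Padding assignments to a fixed weight, and making a function true above that weight, comes from the slice functions of [Berkowitz, 1982] (see also [Wegener, 1987]). Our forest is not required to be false below that weight. This is why one tree per variable of $V$ is enough.

## 6 Conclusion and Perspectives

We have reproved the $\Sigma_2^p$-completeness of the existence of $k$-anchored abductive explanations, with $k$ in the input, for formulae, circuits and random forests. The reduction shows that the hardness does not depend on a domain theory, on negative reference instances, or on any disagreement between the reference instances and the classifier. Its trees have depth at most three because the terms in Fact 1 have at most three literals. We have not examined whether an equally short argument exists for trees of depth two.
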